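# Two Stubborn Agents and One Exact Steady State Identify Almost Every Undirected Equal-Trust Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Social Radar of Wai, Scaglione and Leshem infers a network of $n$ agents from steady-state opinions. Its guarantee calls for a number of stubborn agents proportional to $n$. We determine how far this number can be reduced when ties are undirected and each agent trusts all its neighbors equally, as in broadcast gossip. Suppose the ties are independent, with probabilities between $(\log n)^4/n$ and $1-(\log n)^4/n$. Then, with high probability, two randomly attached stubborn agents and the mean steady state of a single discussion determine the whole graph. A polynomial-time algorithm recovers it from $O(n\log n)$ bits of each opinion. One stubborn agent reveals nothing. For a uniformly random graph, two stubborn agents require $\Omega(n)$ bits per opinion. If the opinions instead carry worst-case errors of size $n^{-c}$, with $c\ge5$ fixed, then $\Theta(n/\log n)$ stubborn agents are necessary and sufficient, ignoring computational cost.

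## I. Introduction

The times at which people influence one another are rarely observable, whereas their long-run opinions often are. Wai, Scaglione and Leshem [1], [2] proposed to identify a social system from such opinions by inserting *stubborn agents*, whose fixed opinions act as test signals. Their identifiability theorem covers sparse trust matrices with arbitrary real weights. It uses $\beta n$ stubborn agents, at least as many discussions, exact data and an $\ell_0$ program. It also needs every agent to give more than half of its relative trust to the stubborn agents.

Related methods likewise rely on many independent excitations. In compressed sensing approaches, the number of experiments grows with the degrees [3], [4]; see [5] for a survey of opinion models. Reconstruction from random-walk similarities is exact when all pairs are measured [6]. The closest result known to us is that of Sharf and Zelazo [7], who recover an unweighted graph from one steady state. They feed every node its own generic or specially encoded input, which here would amount to $n$ stubborn agents.

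We study the model behind the randomized experiment in [1], namely broadcast gossip [8] on an undirected random graph. Two stubborn agents yield only $n$ numbers, against $\binom n2$ possible ties, so real weights could not be recovered. In this model, however, the trust weights are equal, and the mean opinions are rational numbers. We show that their digits encode the graph in a form that is easy to invert.

We make two contributions. The first (Theorem 3.3) is that two stubborn agents, holding the opinions $1$ and $0$ in one discussion, identify the graph with high probability and in polynomial time. The graph may be dense, and it may be any fixed graph after a polylogarithmic number of random changes per agent. The second (Theorem 4.1) is a lower bound relating the number of stubborn agents to the precision of the data. It shows that the precision used in Theorem 3.3 is optimal up to a logarithmic factor. It also shows, with a matching construction, that polynomial precision permits a saving of only a factor of order $\log n$ over linearly many stubborn agents. These results are specific to equal, reciprocal trust and do not replace the theorem of [1] for general weights.

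Our decoder uses the pairing on the cokernel of a symmetric integer matrix [9]. Shokrieh [10] used this pairing to compute discrete logarithms in the sandpile group of a *known* graph. We use it to recover an *unknown* graph. The analysis requires the cokernel to be nearly generated by the stubborn input. Nguyen and Wood [11] found the probability that the sandpile group of $G(n,1/2)$ is cyclic. Their theorem does not cover our matrices, so we give a direct proof. It borrows the moment method of [12] and, from [11], [13], the ideas of tracking only the primes that divide a determinant, resampling a column with the diagonal fixed, and propagating structure.

**Notations**: Logarithms are natural unless a base is shown, $\ell$ denotes a prime, and $\{t\}$ is the fractional part of $t$. A *level set* of a vector is the set of all indices at which it takes a given value. We put $m=\lfloor n/(100\log n)\rfloor$. Except in the example of Section V, $n$ is sufficiently large. Asymptotic estimates are uniform in the edge probabilities.

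## II. System Model

There are $n$ ordinary agents and, in addition, $n_s$ stubborn agents. The ordinary agents form an unknown simple undirected graph $G$ on $[n]$, with adjacency matrix $A$ and Laplacian $L$. The known *placement* $C\in\{0,1\}^{n\times n_s}$ records which stubborn agents each ordinary agent listens to. As in [1], no row of $C$ is zero. Set
$$\theta=C\mathbf 1,\qquad M=L+\operatorname{Diag}(\theta).$$
Let $\overline D$ and $\overline B$ be the mean trust that ordinary agents place in ordinary and in stubborn agents.

**Assumption 2.1.** *There is a positive diagonal matrix $\Lambda$, not necessarily known, with $\overline D=I-\Lambda M$ and $\overline B=\Lambda C$.*

Thus self-trust is arbitrary, and the remaining trust is shared equally among the neighbors. In broadcast gossip, a uniformly chosen agent speaks and its ordinary neighbors move a fraction $\gamma$ toward its opinion. This gives $\Lambda=\gamma I/(n+n_s)$.

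If the stubborn opinions in a discussion are $z\in[0,1]^{n_s}$, the mean steady state is
$$x=(I-\overline D)^{-1}\overline Bz=M^{-1}Cz. \tag{1}$$
The relative trust of $i$ in $j$ is $A_{ij}/M_{ii}$. Identifying the social system in the sense of [1] therefore means recovering the labeled graph $G$.

**Assumption 2.2.** *The variables $A_{ij}$, $i<j$, are independent, and $p\le \mathbb P(A_{ij}=1)\le1-p$, where $(\log n)^4/n\le p\le1/2$.*

The probabilities may differ from pair to pair and need not be known. Examples include Erdős–Rényi graphs and block models in this range. Another is any fixed graph in which each pair has been flipped independently with probability $p$.

## III. Two Stubborn Agents

We first record what cannot be improved.

**Observation 3.1.** *If $n_s=1$, then $x=z\mathbf 1$ for every graph. For any $n_s$, suppose agents $i,j$ have the same row of $C$ and the same neighbors outside $\{i,j\}$. Then adding or deleting the edge $ij$ changes no steady state.*

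The first claim follows from $M\mathbf 1=\theta$. For the second, symmetry gives $x_i=x_j$, so the edge contributes nothing to $Lx$.

Applied to the complete graph, the observation shows that identifying *every* graph needs $n_s\ge\log_2(n+1)$. Also, if $p\le(1-\delta)\log n/n$ for a fixed $\delta>0$, the number of isolated vertices of $G(n,p)$ tends to infinity in probability. Uniqueness then fails for any bounded $n_s$. So the range in Assumption 2.2 is optimal up to the power of the logarithm.

In the rest of this section $n_s=2$, and we use the following *random placement*. Independently of $G$ and of the others, each ordinary agent listens to both stubborn agents with probability $1/2$, to the first only with probability $1/4$, and to the second only with probability $1/4$. We hold one discussion, with $z=(1,0)^T$, and write
$$b=Cz\in\{0,1\}^n,\qquad \Gamma=M^{-1},\qquad x=\Gamma b .$$

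### A. Identifying the Social System

Let $h$ be the least positive integer such that
$$h\,\mathbb Z^n\subseteq M\mathbb Z^n+\mathbb Zb .$$
Equivalently, $h$ is the exponent of the finite group $H=\mathbb Z^n/(M\mathbb Z^n+\mathbb Zb)$. The symmetry of $M$ lets us express all of $\Gamma$ through the single vector $x$.

**Lemma 3.2.** *(a) For each $i$, the congruence*
$$c_i\,b^Tx\equiv hx_i \pmod 1 \tag{2}$$
*has an integer solution $c_i$. Every solution satisfies $h^2\Gamma_{ij}\equiv hc_ix_j\pmod 1$ for all $j$.*

*(b) If $v\in\mathbb Z^n$ and $v^Tx=0$, then $h\Gamma v\in\mathbb Z^n$.*

*Proof*: By the definition of $h$, there are $u_i\in\mathbb Z^n$ and $t_i\in\mathbb Z$ with
$$h\Gamma e_i=u_i+t_ix. \tag{3}$$
Take the inner product with $b$ and use the symmetry of $\Gamma$. This gives $hx_i\equiv t_i\,b^Tx$, so $t_i$ solves (2). For any solution $c_i$, working modulo $1$,
$$hc_ix_j\equiv c_it_j\,b^Tx\equiv t_j\,hx_i\equiv h^2\Gamma_{ij}.$$
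The last step is the $i$th coordinate of (3) for the index $j$, multiplied by $h$. For (b), the inner product of (3) with $v$ gives $h(\Gamma v)_i=v^Tu_i\in\mathbb Z$. **Q.E.D.**

The entries of $\Gamma$ are nonnegative, because $M$ is strictly diagonally dominant with positive diagonal and nonpositive off-diagonal entries. If they are also smaller than $h^{-2}$, the lemma gives the exact formula
$$\Gamma_{ij}=h^{-2}\,\{hc_ix_j\}. \tag{4}$$

This suggests the following decoder. For each trial value $h=1,\dots,n$, solve (2) by the Euclidean algorithm, if possible, and form the matrix (4). Accept if its inverse equals $L'+\operatorname{Diag}(\theta)$ for a simple graph $G'$ whose steady state is $x$. Output the first accepted $G'$.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2 and the random placement of two stubborn agents, the following hold with probability $1-o(1)$.*

1. *$G$ is the only simple graph on $[n]$ whose steady state under this placement is $x$.*
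2. *A deterministic polynomial-time algorithm recovers $G$ from $C$ and any rational $\hat x$ with $\|\hat x-x\|_\infty<\frac12(n+1)^{-2n}$.*

The competing graphs in part 1 are arbitrary. They need not be sparse or typical.

### B. Proof of Theorem 3.3

The probabilistic work is contained in the next lemma, which is proved in the Appendix.

**Lemma 3.4.** *Under the hypotheses of Theorem 3.3:*

*(a) For every $\eta>0$ there is a constant $h_0$ such that $\mathbb P(h>h_0)\le\eta$ for all large $n$.*

*(b) With probability $1-o(1)$, there is no prime $\ell$ for which a nonzero vector in the kernel of $M$ modulo $\ell$ is constant on $n-m$ coordinates.*

We also use the matrix Chernoff bound [14]. Consider a sum of independent positive semidefinite matrices of order at most $n$, each of norm at most $2$, whose mean is $\succeq\mu I$. Its least eigenvalue is below $\mu/2$ with probability at most $ne^{-\mu/16}$. Apply this to $L$ on $\mathbf 1^\perp$, with $\mu=np$.

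With probability $1-o(1)$, therefore, the conclusion of Lemma 3.4(b) holds and
$$\lambda_2(L)\ge np/2,\qquad h\le\log n .$$
We work on this event.

*Uniqueness.* Suppose $G'\ne G$ has the same steady state, so that $(L-L')x=0$. Let $v$ be a nonzero column of $L-L'$. Then $v^Tx=0$ and $\mathbf 1^Tv=0$, and all entries of $v$ except possibly one lie in $\{0,\pm1\}$. Changing the sign of $v$ if necessary, we may assume that $v_j\ge-1$ for all $j$.

Let $g$ be the least positive integer for which $f=g\Gamma v$ is integral. By Lemma 3.2(b), $g\le h$. We have $f\ne0$ and $\theta^Tf=\mathbf 1^TMf=0$. Hence $\min_jf_j\le-1$, and the set $Z$ on which the minimum is attained is a proper subset of $[n]$. For $j\in Z$,
$$-g\le(Mf)_j=\theta_jf_j-\sum_kA_{jk}(f_k-f_j)\le-1-\sum_{k\notin Z}A_{jk}.$$
So at most $(g-1)|Z|$ edges leave $Z$. On the other hand, at least $\lambda_2(L)|Z|(n-|Z|)/n$ edges do. It follows that
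$$1\le n-|Z|\le 2(g-1)/p\le 2n/(\log n)^3\le m .$$
In particular $g>1$. Let $\ell$ be a prime factor of $g$. By the minimality of $g$, the vector $f$ is nonzero modulo $\ell$. It satisfies $Mf=gv\equiv0$ and is constant on $Z$. This contradicts Lemma 3.4(b).

*Recovery.* Each $x_i$ has denominator at most $\det M\le\prod_jM_{jj}\le(n+1)^n$. Distinct fractions with such denominators differ by at least $(n+1)^{-2n}$, so continued fractions recover $x$ from $\hat x$ in polynomial time. Since $M\succeq I+L$,
$$0\le\Gamma_{ij}\le\max_k\Gamma_{kk}\le\frac1n+\frac1{\lambda_2(L)}\le\frac3{(\log n)^4}<h^{-2}.$$
Thus (4) holds, and the true value of $h$ passes the decoder's test. By uniqueness, any accepted graph equals $G$. Each trial consists of $n$ linear congruences and one matrix inversion, on inputs of $O(n\log n)$ bits each. **Q.E.D.**

## IV. Observations of Limited Precision

Theorem 3.3 reads $O(n\log n)$ bits of each mean opinion. We now show that comparable precision is unavoidable, and we find the number of stubborn agents needed without it. An observation has *accuracy* $\epsilon$ if it is within $\epsilon$ of (1) in every coordinate, the error being otherwise arbitrary.

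**Theorem 4.1.** *Suppose Assumption 2.1 holds.*

1. *Let $G$ be uniform over all graphs on $[n]$, and let $C$ be independent of $G$. A method may hold any number of adaptively chosen discussions, each observed with accuracy $\epsilon$. If it recovers $G$ with probability at least $1/2$ whatever the errors, then*
$$n_s\log_2(1+n_s/\epsilon)\ge n/2-1. \tag{5}$$
2. *Let $d=\lceil6n/\log n\rceil$, and take $d$ pairs of stubborn agents. Link each ordinary agent to one uniformly chosen member of each pair, all choices being independent. For every fixed graph $G$, with probability $1-o(1)$ uniformly in $G$, the $2d$ discussions $z=e_1,\dots,e_{2d}$ observed with accuracy $n^{-5}$ determine $G$.*

For $n_s=2$, (5) requires $\log(1/\epsilon)=\Omega(n)$. For $\epsilon=n^{-c}$ with $c\ge5$ fixed, the two parts show that the optimal number of stubborn agents for a uniformly random graph is $\Theta(n/\log n)$.

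Part 1 is a counting bound; see [4] for related converses. Part 2 adapts the coin-weighing argument of Erdős and Rényi [15] to measurements that pass through the unknown matrix $M^{-1}$. Its decoder is exhaustive search.

### A. Proof of Theorem 4.1

The matrix $X=M^{-1}C$ is nonnegative with unit row sums. Round its entries down to multiples of $\epsilon/n_s$ to obtain $\widetilde X$. Answering each discussion $z$ with $\widetilde Xz$ has accuracy $\epsilon$.

There are at most $(1+n_s/\epsilon)^{nn_s}$ possible matrices $\widetilde X$. Once $C$ and the method's random choices are fixed, it is correct on at most that many graphs. Hence $(1+n_s/\epsilon)^{nn_s}\ge2^{\binom n2-1}$, which gives (5).

For part 2, we have $M=L+dI$. This matrix does not depend on the placement, and its rows have $\ell_1$-norm at most $3n$. Subtracting the two columns of $X$ that belong to pair $t$ gives $y_t=M^{-1}\xi_t$, where $\xi_1,\dots,\xi_d$ are independent and uniform in $\{\pm1\}^n$.

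Suppose $G'\neq G$ is consistent with the same observations, and use primes for its quantities. Then $\|y_t-y'_t\|_\infty\le4n^{-5}$ and $(L-L')y_t=M'(y_t'-y_t)$. Hence a nonzero column $v$ of $L-L'$ satisfies
$$|(M^{-1}v)^T\xi_t|\le12n^{-4}\le n^{-3}\quad\text{for all }t. \tag{6}$$

We take a union bound over all nonzero columns $v$ of differences of two Laplacians. Let $S(v)$ be the set of coordinates where $|M^{-1}v|$ exceeds $n^{-3}$, and let $k=|S(v)|$. Since $v$ is a nonzero integer vector, $k\ge1$.

Erdős's inequality [16] states that a random signed sum with $k$ coefficients of modulus greater than $\tau$ lies in $[-\tau,\tau]$ with probability at most $\binom k{\lfloor k/2\rfloor}2^{-k}\le(k+1)^{-1/2}$. So (6) has probability at most $(k+1)^{-d/2}$.

We next count the vectors $v$ with $S(v)=S$. Each lies within $3n^{-2}$, in the maximum norm, of the $k$-dimensional space $E$ spanned by the columns of $M$ in $S$. Among these columns, choose a set $I$ of $k$ rows whose minor has the largest modulus. Cramer's rule gives $\|u\|_\infty\le k\|u_I\|_\infty$ for all $u\in E$.

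Two of our vectors that agree on $I$ therefore differ by at most $6(k+1)n^{-2}<1$, and so they coincide. All entries of $v$ but one lie in $\{0,\pm1\}$, and the remaining one lies in $(-n,n)$. Thus $v_I$ has at most $2n^23^k$ possible values. Splitting the sum at $k=\sqrt n$, the failure probability is at most
$$2n^2\sum_{k\ge1}\binom nk3^k(k+1)^{-d/2}\le2n^2\Big[(3n+1)^{\sqrt n}2^{-d/2}+4^ne^{-3n/2}\Big]=o(1).$$
**Q.E.D.**

## V. A Numerical Example

The decoder can be run by hand on three agents. Agent 1 listens to the first stubborn agent, agent 2 to the second, and agent 3 to both. Thus $\theta=(1,1,2)^T$ and $b=(1,0,1)^T$.

Suppose we observe $x=(9,5,6)^T/13$, so that $b^Tx=15/13$. For $h=1$, the congruences (2) read $2c_i\equiv9,5,6\pmod{13}$, and they give $c=(11,9,3)$. Formula (4) yields
$$\Gamma=\frac1{13}\begin{pmatrix}8&3&1\\3&6&2\\1&2&5\end{pmatrix},\qquad \Gamma^{-1}=\begin{pmatrix}2&-1&0\\-1&3&-1\\0&-1&3\end{pmatrix}.$$
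The network is the path $1$–$2$–$3$.

## VI. Conclusions

For random undirected networks with equal trust, the number of stubborn agents a Social Radar needs depends on the precision of its data. With exact mean opinions, two are necessary and sufficient under Assumption 2.2, and one discussion is enough. With polynomial accuracy, order $n/\log n$ are necessary and sufficient for a uniformly random graph. The first result is a statement about exact data and gives no practical guarantee for noisy time averages.

We have not shown that (5) is attainable between these two regimes. Nor do we know whether Theorem 3.3 holds down to the connectivity threshold.

## Appendix

A bit is called *balanced* if it equals $1$ with probability in $[p,1-p]$.

### A. Anti-concentration

The following is a standard estimate of Halász type [17]. We include the proof to fix the constants.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_k$ be independent balanced bits. Let $a_1,\dots,a_k\in\mathbb F_\ell\setminus\{0\}$, with no value occurring more than $\mu$ times. Then $\rho=\max_c\mathbb P(\sum_j\xi_ja_j=c)$ satisfies*
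$$\rho\le e^{-\min(pk,1)/4}, \tag{7}$$
$$\rho\le\frac1\ell+\frac{16\mu}{k\sqrt{pk}}+e^{-pk/4}. \tag{8}$$

*Proof*: A balanced bit satisfies
$$|\mathbb Ee^{2\pi\mathrm iu\xi}|\le\exp(-p\sin^2\pi u). \tag{9}$$
By Fourier inversion, $\rho\le\ell^{-1}\sum_{t\in\mathbb F_\ell}e^{-p\psi(t)}$, where $\psi(t)=\sum_j\sin^2(\pi ta_j/\ell)$. The function $\psi$ takes values in $[0,k]$ and has mean $k/2$. Convexity gives $\rho\le(1+e^{-pk})/2$, which implies (7).

Let $\Omega_s=\{t:\psi(t)\le s\}$. The mean of $\psi$ shows that $\Omega_{k/4}\ne\mathbb F_\ell$. On $\Omega_{k/4}$ we have $|\sum_je^{2\pi\mathrm ita_j/\ell}|\ge k/2$, so Parseval's identity gives $|\Omega_{k/4}|\le4\ell\mu/k$.

For $0<s\le k/4$, put $r=\lfloor\sqrt{k/(4s)}\rfloor\ge\frac14\sqrt{k/s}$. Since $\sqrt\psi$ is subadditive, the $r$-fold sumset of $\Omega_s$ lies in $\Omega_{k/4}$. The Cauchy–Davenport theorem gives $r(|\Omega_s|-1)\le|\Omega_{k/4}|$. Hence $|\Omega_s|-1\le16\ell\mu\sqrt s/k^{3/2}$. Now use
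$$\sum_{t\ne0}e^{-p\psi(t)}=\int_0^\infty pe^{-ps}(|\Omega_s|-1)\,ds,$$
bounding $|\Omega_s|$ by $\ell$ for $s>k/4$. This gives (8). **Q.E.D.**

### B. Almost harmonic vectors

We need a family of matrices that allows for the deletion of a vertex. For $\nu\in\{1,2,3\}$, say that $M=L+\operatorname{Diag}(\theta)$, of order $n$, has *type $\nu$* if:

- the edges are independent balanced bits, with $np\ge(\log n)^4/\nu$;
- $\theta_j=\theta_j^0+\beta_j$, where $\theta^0_j\in\{1,\dots,\nu\}$ is fixed and the $\beta_j$ are fair bits, independent of each other and of the edges.

The matrix in Theorem 3.3 has type 1.

Call $w\in\mathbb F_\ell^n\setminus\{0\}$ *almost harmonic* if $Mw$ has at most one nonzero entry modulo $\ell$. Put $\rho_\ell=1/\ell+1/(n\log n)$.

**Lemma A.2.** *There is an absolute constant $\ell_0\ge3$ with the following property. If $M$ has type at most 3, then with probability $1-O(n^{-3})$, for all primes $\ell$ and all almost harmonic $w\in\mathbb F_\ell^n$:*

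*(a) every level set of $w$ has fewer than $n-m$ elements;*

*(b) if $\ell\ge\ell_0$, every level set of $w$ has fewer than $n/10$ elements;*

*(c) if $\ell\ge\ell_0$ and $|J|\ge0.4n$, then $\max_c\mathbb P_\xi(\sum_{j\in J}\xi_jw_j=c)=O(\rho_\ell)$ for fresh independent balanced bits $\xi_j$.*

*Proof*: We first reduce all primes and vectors to short lists. Fix a prime $\ell_*\ge\ell_0n$.

**Candidate lists.** Let $\mathcal P$ be a partition of $[n]$ into $d$ blocks, with $n\times d$ indicator matrix $U$. For $R\subseteq[n]$, let $F$ consist of the rows of $MU$ indexed by $R$. Consider the prime $\ell_*$ and, if $F$ is square and nonsingular, the prime factors of $\det F$.

For each of these primes modulo which $F$ has a nonzero kernel, take the lexicographically first nonzero kernel vector $g$, and call $Ug$ a *candidate*. The rows of $F$ have $\ell_1$-norm at most $3n$, so $|\det F|\le(3n)^n$ in the square case. There are therefore at most $n^2$ candidates.

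*Claim: if an almost harmonic vector modulo $\ell$ is constant on each block of $\mathcal P$, then for some $R$ with $|R|\le d$, some candidate is almost harmonic modulo $\ell$ or modulo $\ell_*$.*

To see this, delete the exceptional row from $MU$, obtaining a matrix $F_0$ of rank less than $d$ modulo $\ell$. If $F_0$ has rational rank less than $d$, let $R$ index a row basis modulo $\ell_*$. Otherwise take a row basis modulo $\ell$. Its rows are independent over $\mathbb Q$, so it extends to a rational row basis $R$. Then $\det F$ is nonzero and divisible by $\ell$. In both cases $F$ and $F_0$ have the same nonzero kernel modulo the chosen prime, which proves the claim.

**Testing a candidate.** Fix $w$ and disjoint sets $T_0,T_1$. Condition on $\theta$ and on all edges except those between $T_0$ and $T_1$. For $j\in T_1$,
$$(Mw)_j=\sum_{s\in T_0}A_{js}(w_j-w_s)+\text{constant},$$
and these variables are independent. If each vanishes with probability at most $\rho$, then $w$ is almost harmonic with probability at most $n\rho^{|T_1|-1}$. For fixed $\mathcal P$ and $R$, we use this in two ways, each time summing only over candidates for which the bound $\rho$ applies.

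(I) Suppose $T_0$ and $T_1$ are disjoint from $R$. The list is determined by $\theta$ and the edges touching $R$, so $T_0,T_1$ may be chosen separately for each candidate. The total probability is at most $n^3\rho^{|T_1|-1}$, with the smallest size of $T_1$ used.

(II) Suppose $T_0,T_1$ are fixed in advance, and $T_1$ lies in one block and is disjoint from $R$. Then $F$ depends on the unexposed edges only through the number of $T_1$-neighbors of each vertex of $T_0$. Each of the at most $n^{|T_0|}$ values of these numbers defines a list that is independent of the unexposed edges. A union bound over all these lists gives $n^{|T_0|+3}\rho^{|T_1|-1}$.

We also use the following fact.

$(*)$ If $T$ has at least $2m$ points outside each level set of $w$, then it contains a set $T_0$ of $2m$ points on which no value of $w$ occurs more than $m$ times.

Indeed, take up to $m$ points of $T$ from each level set. Either two level sets supply $m$ points each, or all but one are taken whole. For such a $T_0$ and any $j$, at least $m$ of the coefficients $w_j-w_s$ are nonzero. We apply (8) to exactly $m$ of them, conditioning on the other bits.

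**Proof of (a).** Let $k\le m$ be minimal such that some almost harmonic vector, modulo some prime, is constant outside a set $S$ of size $k$. If $k=0$, all but one of the $\theta_j$ are divisible by $2$, or all but one are divisible by $3$. This has exponentially small probability.

For $k\ge1$, let $\mathcal P$ consist of $S^c$ and singletons. The claim provides $R$, with $|R|\le k+1$, and an almost harmonic candidate. By minimality, this candidate differs at every point of $S$ from its value on $S^c$.

Use (II) with $T_0=S$ and $T_1=S^c\setminus R$, together with (7). Here $|T_1|-1\ge n/2$. Summing over $S$ and $R$ gives the bound
$$n^k(n+1)^{k+1}n^{k+3}e^{-\min(npk,n)/8}\le n^{8k}n^{-12k}.$$
The sum over $k\ge1$ is $O(n^{-4})$.

**Proof of (b).** Suppose (a) holds and (b) fails. Consider the partitions whose blocks are singletons or have size at least $n/100$. There are at most $101^n$ of them. Among those on whose blocks some almost harmonic vector modulo a prime $\ge\ell_0$ is constant, take one with the fewest blocks. It has at most $0.9n+1$ blocks.

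The claim gives an almost harmonic candidate $w$, and the set $T=R^c$ has at least $n/10-1$ elements. By minimality, every level set of $w$ of size at least $n/100$ is a block.

If some level set $J$ meets $T$ in at least $n/100$ points, then $J$ is a block, and $|J^c|>m$ by (a). Use (II) with $T_1=J\cap T$, taking for $T_0$ the first $m$ points of $J^c$. Otherwise $(*)$ applies to $T$, and we use (I) with $T_1=T\setminus T_0$.

In both cases $|T_1|\ge n/100$. Since $pm\to\infty$, (8) gives $\rho\le2/\ell_0$. Summing over $\mathcal P$, $R$ and the at most $100$ choices of $J$, and using $n^m\le e^{n/100}$, we get
$$101^n2^n\big(100n^{m+3}+n^3\big)(2/\ell_0)^{n/100-1}\le e^{-n}$$
when $\ell_0$ is a large enough constant.

**Proof of (c).** For integers $a\ge0$ with $2^a\le m$, put $s_a=\lceil n/10\rceil+3ma$, so that $s_a\le n/6$. Let $E_a$ be the following event: for all $\ell\ge\ell_02^a$ and all almost harmonic $w$ modulo $\ell$, any $2^a$ level sets of $w$ together have fewer than $s_a$ elements. Part (b) gives $E_0$.

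Suppose $E_{a-1}$ holds and $E_a$ fails, and write $N=2^a$ and $s=s_a$. Then an almost harmonic vector is constant on the blocks of a partition that splits an $s$-set into at most $N$ blocks and has singletons elsewhere. There are at most $2^nN^s$ such partitions.

The claim gives an almost harmonic candidate $w$ modulo a prime $\ge\ell_0N$. The set $T=R^c$ satisfies $|T|\ge s-N\ge s_{a-1}+2m$. By $E_{a-1}$, it has at least $2m$ points outside any $N/2$ level sets of $w$.

We choose $T_0\subseteq T$ of size $2m$ on which no value occurs more than $\min(m,2n/N)$ times. If $2n/N\le m$, take points outside the $N/2$ largest level sets. Otherwise use $(*)$. Put $T_1=T\setminus T_0$, so that $|T_1|\ge s-3m\ge n/10$. Since $pm=\Omega(\log^3n)$, (8) gives
$$\rho\le\frac1{\ell_0N}+\frac{32n}{Nm\sqrt{pm}}+e^{-pm/4}\le\frac2{\ell_0N}.$$
By (I), the probability that $E_{a-1}$ holds and $E_a$ fails is at most
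$$4^nN^sn^3\Big(\frac2{\ell_0N}\Big)^{s-3m-1}\le4^nn^{3m+4}(2/\ell_0)^{n/10-1}\le e^{-n}.$$
Hence (a), (b) and all the $E_a$ hold with probability $1-O(n^{-3})$.

On this event, let $\ell\ge\ell_0$, and let $N$ be the largest power of two not exceeding $\min(\ell/\ell_0,m)$. Remove from $J$ the zeros of $w$ and its $N$ largest level sets. At least $0.4n-n/10-n/6\ge n/8$ points remain, and each value occurs on them at most $n/N$ times. By (8), the probability in (c) is at most
$$\frac1\ell+O\Big(\frac1{N\sqrt{np}}\Big)+e^{-np/32}=O(\rho_\ell).$$
**Q.E.D.**

### C. Proof of Lemma 3.4

Part (b) is contained in Lemma A.2(a). For part (a), suppose a power $r$ of a prime $\ell$ divides $h$. Then $H$ maps onto $\mathbb Z/r\mathbb Z$. Since $M$ is symmetric, there is a vector $w$ with
$$Mw\equiv0,\quad b^Tw\equiv0\pmod r,\qquad w\not\equiv0\pmod\ell. \tag{10}$$
We treat all large primes together in Steps 1–3, and fixed prime powers in Step 4.

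**Step 1: resampling one agent.** Let $M$ have type $\nu\le2$, and let $M_i$ be $M$ with row and column $i$ deleted. Conditionally on the edges at $i$, the matrix $M_i$ has type $\nu+1$ and order $n-1$.

Let $\mathcal F_i$ be generated by the edges avoiding $i$, by $\theta_i$, and by the sums $A_{ij}+\beta_j$ for $j\ne i$. It determines $M_i$ and the set $J_i=\{j:A_{ij}+\beta_j=1\}$.

Each such sum equals $1$ with probability $1/2$, whatever the value of $A_{ij}$. So $|J_i|$ is binomial with parameters $n-1$ and $1/2$. Given $\mathcal F_i$, the bits $A_{ij}$ with $j\in J_i$ are independent and have their original laws, while the other $A_{ij}$ are determined.

Let $\mathcal G_i\in\mathcal F_i$ be the event that $|J_i|\ge0.45n$ and $M_i$ satisfies the conclusions of Lemma A.2. It fails with probability $O(n^{-3})$. For $\ell\ge\ell_0$, define two events, working modulo $\ell$:

- $B_{i,\ell}$: $M_i$ is singular, and its lexicographically first nonzero kernel vector $u$ satisfies $\sum_jA_{ij}u_j=0$.
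- $B'_{i,\ell}$: $M_i$ is invertible and $M$ is singular.

On $\mathcal G_i$, Lemma A.2(c) gives
$$\mathbb P(B_{i,\ell}\mid\mathcal F_i)=O(\rho_\ell)\,\mathbb 1\{\ell\mid\det M_i\}. \tag{11}$$

To bound $B'_{i,\ell}$, let $Q=M_i^{-1}$ modulo $\ell$ and $a=(A_{ij})_{j\ne i}$. By the Schur complement, $M$ is singular exactly when $\theta_i+\mathbf 1^Ta-a^TQa=0$. Split $J_i$ into sets $J',J''$ of size at least $n/5$, and let $\xi,\zeta$ be the corresponding parts of $a$.

We decouple as in [18], with independent copies $\xi',\zeta'$. By two applications of Cauchy–Schwarz, the equation holds at all four pairs in $\{\xi,\xi'\}\times\{\zeta,\zeta'\}$ with probability at least $\mathbb P(B'_{i,\ell}\mid\mathcal F_i)^4$. As $\ell$ is odd, the alternating sum of these four equations gives
$$(\xi-\xi')^TQ_{J'J''}(\zeta-\zeta')=0. \tag{12}$$

Every row of $Q$ is almost harmonic for $M_i$. By Lemma A.2(b), it has at least $n/10$ nonzero entries in $J''$. Apply (8) with $\mu=k$, conditionally on $\zeta'$. Each entry of $Q_{J'J''}(\zeta-\zeta')$ then vanishes with probability at most $\tau=O(1/\ell+\log^{-2}n)$.

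By Markov's inequality, more than half of these entries vanish with probability at most $2\tau$. Otherwise at least $n/10$ are nonzero, and (8), applied to $\xi$, bounds the conditional probability of (12) by $\tau$. Thus, on $\mathcal G_i$,
$$\mathbb P(B'_{i,\ell}\mid\mathcal F_i)\le(3\tau)^{1/4}=O(\ell^{-1/4}+\log^{-1/2}n). \tag{13}$$

**Step 2: primes dividing the determinant.** Suppose $Mw=0$ modulo $\ell$ and $w_i\ne0$. Extend any $u\in\ker M_i$ by $u_i=0$. Then $Mu=ce_i$ for some $c$, and $cw_i=w^TMu=0$, so $c=0$. Hence
$$\ker M_i=\{u\in\ker M:u_i=0\}.$$

Let $\kappa_\ell$ be the corank of $M$ modulo $\ell$. It follows that $B'_{i,\ell}$ occurs if $\kappa_\ell=1$, and that $B_{i,\ell}$ occurs if $\kappa_\ell\ge2$. When $M$ satisfies Lemma A.2(b), this applies to at least $0.9n$ indices $i$. Averaging (11) and (13) over $i$ gives
$$\mathbb P(\ell\mid\det M)=O(\ell^{-1/4}+\log^{-1/2}n). \tag{14}$$

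Since $0<\det M\le(n+3)^n$, the determinant has at most $3n$ distinct prime factors. Fix $\ell_1\ge\ell_0$. For $M$ of type at most 2, we obtain
$$\mathbb E\sum_{\ell\ge\ell_1,\ \ell\mid\det M}\rho_\ell\le\frac3{\log n}+\frac3n+\sum_{\ell_1\le\ell\le n^2}\frac{\mathbb P(\ell\mid\det M)}{\ell}=O(\ell_1^{-1/4})+o(1). \tag{15}$$
The last step uses (14) and Mertens' estimate $\sum_{\ell\le n^2}1/\ell=O(\log\log n)$.

**Step 3: large primes do not divide $h$.** Now let $M$ be the type 1 matrix of Theorem 3.3. Suppose it satisfies Lemma A.2 and has $\kappa_\ell\ge2$ for some $\ell\ge\ell_1$. Then $\bigcup_{\ell\ge\ell_1}B_{i,\ell}$ occurs for at least $0.9n$ indices $i$. Sum (11) over $\ell$, apply (15) to $M_i$, and average over $i$. This gives
$$\mathbb P(\kappa_\ell\ge2\text{ for some }\ell\ge\ell_1)=O(\ell_1^{-1/4})+o(1).$$

Next condition on $G$ and $\theta$. The entries $b_j$ on $J=\{j:\theta_j=1\}$ are independent fair bits, and the other entries equal $1$. Also $|J|\ge0.4n$ except with exponentially small probability.

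If $\kappa_\ell=1$, Lemma A.2(c) shows that the kernel modulo $\ell$ is orthogonal to $b$ with conditional probability $O(\rho_\ell)$. Together with (10) and (15), this gives
$$\mathbb P(h\text{ has a prime factor}\ge\ell_1)=O(\ell_1^{-1/4})+o(1). \tag{16}$$

**Step 4: fixed prime powers.** Fix a power $r$ of a prime $\ell$. Let $\mathcal W$ be the set of $w\in(\mathbb Z/r\mathbb Z)^n$ whose reductions modulo $\ell$ have only level sets of size less than $n-m$. For $w\in\mathcal W$,
$$\mathbb P(Mw=0)=r^{-n}\sum_{y\in(\mathbb Z/r\mathbb Z)^n}\mathbb E\,e^{2\pi\mathrm i\,y^TMw/r},$$
where
$$y^TMw=\sum_{i<j}A_{ij}(y_i-y_j)(w_i-w_j)+\sum_j\theta_jy_jw_j.$$

The term $y=0$ equals $1$. More than $m$ entries of $w$ are units, so the bits $\beta_j$ bound each term with constant $y\neq0$ by $\cos^m(\pi/r)$.

Now suppose the largest level set of $y$ has size $n-k$, with $k\ge1$. Join $i$ and $j$ when $w_i\not\equiv w_j\pmod\ell$. This graph is complete multipartite, so its second Laplacian eigenvalue is at least $n$ minus the size of its largest part, which exceeds $m$. Each level set $Y$ of $y$ therefore has at least $m|Y|k/n$ outgoing edges.

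Summing over $Y$, at least $mk/2$ pairs satisfy $(y_i-y_j)(w_i-w_j)\ne0$ modulo $r$. By (9), the nonconstant $y$ contribute at most
$$\sum_{k\ge1}n^kr^{k+1}\exp\big(-\tfrac12pmk\sin^2(\pi/r)\big)=o(1).$$

So the expected number of kernel vectors in $\mathcal W$ is at most $1+o(1)$. If $r\mid h$ and Lemma A.2(a) holds, the unit multiples of the vector in (10) give $\varphi(r)$ such vectors, where $\varphi$ is Euler's function. Hence
$$\mathbb P(r\mid h)\le1/\varphi(r)+o(1). \tag{17}$$

Given $\eta>0$, choose $\ell_1$ so that (16) is at most $\eta/3$ for large $n$. For each prime $\ell<\ell_1$, choose a power $r_\ell$ so large that $\sum_{\ell<\ell_1}1/\varphi(r_\ell)\le\eta/3$. By (16) and (17), for large $n$ we have $h\le h_0:=\prod_{\ell<\ell_1}r_\ell$ with probability at least $1-\eta$. **Q.E.D.**

## References

[1] H.-T. Wai, A. Scaglione and A. Leshem, "The social system identification problem," *IEEE CDC*, 2015; arXiv:1503.07288.

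[2] H.-T. Wai, A. Scaglione and A. Leshem, "Active sensing of social networks," arXiv:1601.05834, 2016.

[3] D. Hayden, Y. H. Chang, J. Gonçalves and C. Tomlin, "Sparse network identifiability via compressed sensing," *Automatica*, vol. 68, 2016.

[4] T. Li, L. Werner and S. H. Low, "Learning graphs from linear measurements: Fundamental trade-offs and applications," arXiv:1909.05487, 2019.

[5] C. Ravazzi, F. Dabbene, C. Lagoa and A. V. Proskurnikov, "Learning hidden influences in large-scale dynamical social networks: A data-driven sparsity-based approach," arXiv:2007.06713, 2020.

[6] J. G. Hoskins, C. Musco, C. Musco and C. E. Tsourakakis, "Learning networks from random walk-based node similarities," arXiv:1801.07386, 2018.

[7] M. Sharf and D. Zelazo, "Network identification: A passivity and network optimization approach," *IEEE CDC*, 2018.

[8] T. C. Aysal, M. E. Yildiz, A. D. Sarwate and A. Scaglione, "Broadcast gossip algorithms for consensus," *IEEE Trans. Signal Process.*, vol. 57, 2009.

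[9] S. Bosch and D. Lorenzini, "Grothendieck's pairing on component groups of Jacobians," *Invent. Math.*, vol. 148, 2002.

[10] F. Shokrieh, "The monodromy pairing and discrete logarithm on the Jacobian of finite graphs," *J. Math. Cryptol.*, 2010; arXiv:0907.4764.

[11] H. H. Nguyen and M. M. Wood, "Local and global universality of random matrix cokernels," arXiv:2210.08526, 2022.

[12] M. M. Wood, "The distribution of sandpile groups of random graphs," *J. Amer. Math. Soc.*, vol. 30, 2017.

[13] H. H. Nguyen and M. M. Wood, "Random integral matrices: Universality of surjectivity and the cokernel," *Invent. Math.*, vol. 228, 2022.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[15] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[16] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

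[17] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[18] K. P. Costello, T. Tao and V. Vu, "Random symmetric matrices are almost surely nonsingular," *Duke Math. J.*, vol. 135, 2006.
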